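\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Top}{\operatorname{top}}

\title{Conditional Random Fields and Support Vector Machines:\\ A Dichotomy for Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured predictors are usually trained with the log loss of Conditional Random Fields (CRFs) or the hinge loss of Support Vector Machines (SVMs), because dynamic programming can evaluate both. We prove that there is no third kind of loss. Take any convex loss of the score differences that is symmetric and non-decreasing in the scores of the wrong labels. Suppose a dynamic program evaluates it exactly, on label sets of every size, with continuous messages of dimension $d$. Then either the loss depends only on the $d$ best wrong labels, or its values determine a CRF partition function. We also classify the programs whose messages are analytic in the sorted scores: all of them are hybrids of a best-scores list and generalised partition functions.

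It follows that every Fisher consistent loss of this kind contains a CRF. Every consistent symmetric monotone hinge loss on $k$ labels needs messages of dimension $\Omega(\sqrt k)$. With dimension $d$ and large $k$, the label dominance that such hinge losses need for consistency is exactly $1/(d+1)$.
\end{abstract}

\section{Introduction}

Conditional Random Fields (CRFs) \cite{Laf01} and structured Support Vector Machines (SVMs) \cite{Cra01,Tas03,Tso05} handle exponentially many labels in two different ways. A CRF \emph{sums} over the labels and an SVM \emph{maximises} over them. The log loss of the CRF is Fisher consistent, but every label contributes to it. The hinge loss of the SVM ignores labels with low scores, but it is inconsistent when no label has probability above $\frac12$ \cite{Liu07,Tew07}. Max-margin losses have similar failures for other task losses \cite{Now22,Fei26}.

Shi, Reid and Caetano \cite{Shi10,Shi14} proposed a convex combination of the two losses. Their choice of ingredients rested on a computational observation: the consistent hinge losses they knew of did not scale to structured outputs. Further consistent losses that ignore low scores have since been found \cite{Fat16,Mar16}. This leaves a basic question. Could some other loss, with some other dynamic program, have the advantages of both, or are sums and maxima the only possible ingredients?

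Many dynamic programs are known besides sum-product and max-product, including the $r$-best and expectation semirings \cite{Aji00,Goo99,Li09}. The uniqueness results we know of concern a scalar message with a prescribed update. The closest is due to Mensch and Blondel \cite[Proposition 2]{Men18}. They show that, among maxima smoothed by a separable regulariser, only log-sum-exp is computed exactly by substituting it for the maximum in the Viterbi recursion (see also \cite{Mar11}). We allow messages of any dimension, arbitrary continuous updates and non-smooth losses.

After setting up the model (\S\ref{sec:losses}) we prove the dichotomy (\S\ref{sec:dich}) and classify the analytic programs (\S\ref{sec:hybrid}). We then deduce that consistency forces a partition function, and find the exact trade-off between message size and label dominance for hinge losses (\S\ref{sec:fcc}). Finally, we give examples that show why the hypotheses and conclusions take the form they do (\S\ref{sec:examples}).

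\section{Losses for Structured Prediction}\label{sec:losses}

Fix an observation, and let $f\in\RR^k$ be the scores that a model gives to the $k$ labels. We call a loss \emph{admissible} if
\[
\ell(f,y)=F\big((f_j-f_y)_{j\ne y}\big),
\]
where $F:\RR^{k-1}\to[0,\infty)$ is convex, symmetric and non-decreasing in each argument. Given convexity, the last condition says only that the loss stays bounded when the score of a wrong label tends to $-\infty$.

A \emph{list} $A$ is a finite tuple of reals, of length $|A|$. We write $(A,B)$ for concatenation, $A+s$ for the list with $s$ added to every entry, and $\Top_d A$ for the $d$ largest entries (all of them if $|A|\le d$). By $X\to-\infty$ we mean that $|X|$ is fixed and $\max X\to-\infty$. A forbidden label has score $-\infty$, so we extend $F$ to shorter lists by
\begin{equation}\label{eq:null}
F(A)=\lim_{X\to-\infty}F(A,X).
\end{equation}
We also allow $k=\infty$. This means that one function $F$, satisfying \eqref{eq:null}, is defined on lists of all finite lengths, and so gives a loss on every finite label set.

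The \emph{partition function} at inverse temperature $\beta>0$ is
\[
Z_\beta(A)=\sum_{x\in A}e^{\beta x}.
\]
The log loss has $F(A)=\ln(1+Z_1(A))$ and the hinge loss has $F(A)=[1+\max A]_+$. Their hybrid \cite{Shi10} is admissible, as are the Weston--Watkins \cite{Wes99}, adversarial zero-one \cite{Fat16} and sparsemax \cite{Mar16} losses.

A loss is \emph{sparse} if for every list $C$ with $|C|<k-1$ there is a $t$ with $F(C,t)=F(C)$. The sparsemax loss is sparse. So is every \emph{hinge loss}, by which we mean an admissible loss that is a maximum of finitely many affine functions: in that case $t\mapsto F(C,t)$ is non-decreasing and non-negative with finitely many affine pieces, so its leftmost piece is constant.

\subsection{Dynamic Programs and Summaries}

A dynamic program replaces the scores $A$ of a set of partial labels by a message. Later it adds a common score $s$ to all of them, and merges them with other labels whose scores are $B$. The message is formed before $s$ and $B$ are known. This is the only property we use.

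We say that $F$ has a \emph{summary of dimension $d$} if, for all integers $1\le N\le L<k$, there is a continuous map $T:\RR^N\to\RR^d$ such that
\begin{equation}\label{eq:summary}
T(A)=T(A')\quad\Longrightarrow\quad F(A+s,B)=F(A'+s,B)
\end{equation}
for all $s\in\RR$ and all lists with $|B|\le L-N$. Continuity rules out packing many numbers into the digits of one. We assume nothing about how the loss is recovered from the message. Two settings give summaries.

\paragraph{Semirings}
Suppose $F$ is evaluated on weighted acyclic graphs with fewer than $k$ paths by a semiring carried by a subset of $\RR^d$. Suppose also that $\oplus$ and the map $\lambda$ from edge scores into the semiring are continuous. Take parallel edges with scores $A$, followed by one edge with score $s$, all in parallel with edges with scores $B$. This shows that $T(A)=\bigoplus_{x\in A}\lambda(x)$ is a summary.

\paragraph{Chains with two tags}
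Let $k=\infty$. Suppose an algorithm of any kind evaluates the loss on two-tag chain models, which may have forbidden transitions. It reads the potentials from left to right and stores $d$ reals that depend continuously on the finite potentials. Start the chain in tag $0$, forbid $1\to0$, and let the true label be all zeros. A wrong label is then specified by the position at which it switches to tag $1$. Give the first $N$ switches the scores $A$. At the next position forbid a switch and give $1\to1$ the score $s$. Give later switches the scores $B$, forbid any spare switches, and give all remaining transitions score zero. The wrong labels have scores $(A+s,B)$, so the memory after $N$ positions is a summary.

\section{A Dichotomy for Dynamic Programming}\label{sec:dich}

Below, a \emph{trigonometric polynomial} is a real-valued finite linear combination of functions $e^{i\omega t}$ with $\omega\in\RR$. Its mean is its constant term.

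\begin{theorem}[Dichotomy]\label{thm:main}
Let $d\ge1$, $n\ge d+1$ and $k>(2d+5)n$, or let $d\ge 1$ and $n=k=\infty$. If an admissible loss has a summary of dimension $d$, then one of the following holds.
\begin{itemize}
\item[\textup{(SVM)}] $F(A)=F(\Top_d A)$ for every list with $|A|\le n$.
\item[\textup{(CRF)}] There are a list $C$, a number $\beta>0$, an integer $p\ge0$ and a trigonometric polynomial $P\ge0$ with mean $\bar P>0$ such that, for every list with $|A|\le n$, as $s\to-\infty$,
\begin{equation}\label{eq:tail}
F(A+s,C)-F(C)=|s|^pe^{\beta s}\Big(\sum_{x\in A}e^{\beta x}P(x+s)+o(1)\Big).
\end{equation}
\end{itemize}
When $k=\infty$, exactly one of them holds.
\end{theorem}

The proof is in Appendices~\ref{app:tail} and~\ref{app:main}. Averaging \eqref{eq:tail} over $s$ gives
\begin{equation}\label{eq:recover}
Z_\beta(A)=\lim_{u\to\infty}\frac1{\bar Pu}\int_{-2u}^{-u}\frac{F(A+s,C)-F(C)}{|s|^pe^{\beta s}}\,ds .
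\end{equation}
In the second case, therefore, the messages of \emph{every} dynamic program for the loss determine $Z_\beta(A)$, which is the forward message of a CRF. In the first case the $d$-best Viterbi algorithm evaluates the loss.

The argument runs as follows. We choose a short list, the \emph{anchor}, on which the loss can detect as many independent perturbations as possible. By maximality, moving a score far below the anchor has the same first-order effect as some movement of the anchor. Shifts force the rate of this exchange to be an exponential polynomial in the score. If the rate is non-zero we obtain \eqref{eq:tail}. If it is zero, the anchor hides all sufficiently low scores. We then construct lists that hide everything just below them, and use these to read the top scores one at a time. Only $d$ of them can fit in the message.

Two ingredients are classical. Bounding a real message by a rank or dimension argument goes back at least to Abelson \cite{Abe80}, and is used for set functions in \cite{Wag19}. Finite-dimensional translation-invariant spaces consist of exponential polynomials \cite{Ans64}, a fact that Dynkin and Ferguson applied to sufficient statistics of location families \cite{Dyn51,Fer62}. There the log-likelihood is a sum from the outset. Here additivity has to be derived, and the SVM case is the way in which it can fail.

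For scalar messages the two standard choices are unique.

\begin{corollary}\label{cor:one}
If $k=\infty$ and an admissible loss has a summary of dimension one, then $F(A)$ is a function of $\max A$, or a function of $Z_\beta(A)$ for some $\beta>0$.
\end{corollary}

\subsection{Analytic Programs are Hybrids}\label{sec:hybrid}

Theorem~\ref{thm:main} says what a program must compute. Under a regularity condition we can also say everything that it can compute, with no need for convexity or monotonicity.

An \emph{exponential polynomial} is a real-valued finite linear combination of functions $t^je^{\zeta t}$, with $j\ge0$ an integer and $\zeta\in\mathbb{C}$. For such a $v$ we call $\sum_{x\in A}v(x)$ a \emph{generalised partition function}. The choice $v(t)=te^t$ occurs in the expectation semiring \cite{Li09}.

Let $F$ be a symmetric, possibly vector-valued, function on lists of all lengths. We call $F$ \emph{analytic in the sorted scores} if two conditions hold. First, on each cone $\{x_1\ge\dots\ge x_N\}$ it agrees with a function that is real-analytic near that cone. Second, it satisfies \eqref{eq:null}, and $\nabla_AF(A,X)\to\nabla F(A)$ as $X\to-\infty$ through lists $(A,X)$ without ties. Both $Z_\beta(A)$ and $e^{\max A}$ qualify.

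\begin{theorem}[Classification]\label{thm:hybrid}
Let $F$ be analytic in the sorted scores. If $F$ has a summary of dimension $d$, then $F(A)$ is determined by $|A|$, $\Top_{2d}A$ and at most $d$ generalised partition functions of $A$, whose summands tend to zero at $-\infty$. Conversely, any function of $|A|$, a fixed number of top scores and finitely many generalised partition functions has a finite-dimensional summary.
\end{theorem}

The proof is in Appendix~\ref{app:hybrid}. The message map of a semiring is a summary of itself, so the theorem can be applied with $F$ equal to that map. The loss may then be an arbitrary function of the final message. For instance, the hybrid loss of \cite{Shi10} is a non-smooth function of the analytic message $(Z_1(A),e^{\max A})$. Theorem~\ref{thm:hybrid} shows that all analytic programs follow this pattern.

\section{Fisher Consistency For Classification}\label{sec:fcc}

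In this section $k$ is finite. Let $q$ be a distribution over the labels, and let $L_q(f)=\sum_yq_y\ell(f,y)$. As in \cite{Shi10}, $f$ is \emph{aligned} with $q$ if every maximiser of $f$ maximises $q$. We say that $\ell$ is \emph{Fisher consistent for classification (FCC) at $q$} if the infimum of $L_q$ over non-aligned $f$ exceeds its infimum over all $f$. The loss is \emph{FCC} if this holds at every $q$, which is classification calibration in the sense of \cite{Tew07}. For a maximum of finitely many affine functions that is bounded below, these infima are attained. For hinge losses, then, the condition says that all minimisers are aligned.

Liu's dominant label condition \cite{Liu07} turns out to be the first step of a hierarchy.

\begin{theorem}[Dominance]\label{thm:dom}
\textup{(a)} Suppose an admissible loss satisfies \textup{(SVM)}, with $d<n<k$. Then it fails to be FCC at every $q$ that is supported on at most $n$ labels and has $\max_yq_y\le\frac1{d+1}$.

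\textup{(b)} The hinge loss
\begin{equation}\label{eq:dloss}
\ell_d(f,y)=\max_{S\ni y,\ |S|\le d+1}\ \frac1{|S|}\sum_{j\in S\setminus\{y\}}(1+f_j-f_y)
\end{equation}
has a summary of dimension $d$, and is FCC at every $q$ with $\max_yq_y>\frac1{d+1}$.
\end{theorem}

The proof is in Appendix~\ref{app:fcc}. The loss \eqref{eq:dloss} is a truncated variant of the adversarial loss of \cite{Fat16}, and $\ell_1$ is half the usual hinge loss. Combining the theorem with the dichotomy answers the question of the introduction.

\begin{corollary}\label{cor:fcc}
Let an admissible loss on $k$ labels have a summary of dimension $d\ge1$.
\begin{enumerate}
\item If the loss is FCC and $k>(2d+5)n$ with $n\ge d+1$, then it satisfies \textup{(CRF)}.
\item If the loss is FCC and sparse, then $d>\sqrt{k/2}-2$.
\item If the loss is sparse and $k>(2d+5)(d+1)$, then it fails to be FCC at some $q$ with $\max_yq_y=\frac1{d+1}$. So no sparse loss with such a summary has a better dominance threshold than $\ell_d$.
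\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:dom}(a) rules out (SVM) for an FCC loss, which gives the first part. A sparse loss cannot satisfy (CRF), since with $A=(0)$ equation \eqref{eq:recover} would read $1=0$. Taking $n=d+1$ and $q$ uniform on $d+1$ labels gives the third part. A sparse FCC loss must therefore have $k\le(2d+5)(d+1)<2(d+2)^2$.
\end{proof}

The second part covers every consistent admissible hinge loss, including those not yet proposed. It turns the observation of \cite{Shi10} into an unconditional lower bound for generic dynamic programs.

\section{Examples}\label{sec:examples}

\paragraph{The factors $|s|^p$ and $P$ can occur}
Let $v$ be obtained by integrating $t^2e^t(1+\cos t)$ twice from $-\infty$. Then $v$ is a non-negative, increasing, convex exponential polynomial. So $F(A)=\sum_{x\in A}v(x)$ is admissible and has a finite-dimensional summary. It satisfies \eqref{eq:tail} with $p=2$ and a non-constant $P$.

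\paragraph{Analyticity is needed in Theorem~\ref{thm:hybrid}}
Put $\delta=e^{-5}$ and $E(A)=\sum_{x\in A}(e^x-[1+x]_+)$, and consider the admissible loss
\[
F(A)=\max\Big\{Z_1(A)-\delta,\ \sum_{x\in A}[1+x]_+\Big\}=Z_1(A)-\min\{\delta,E(A)\}.
\]
The terms of $E$ are non-negative. If $E(A)<\delta$, every entry has $|x|<\frac12$ or $x<-5$. Let $\eta$ be a continuous function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\eta_x=\eta(\max A-x)$. Then
\[
e^sZ_1(A)-\Big[\sum_{x\in A}\eta_x\,(1+x+s)\Big]_+\ \ge\ E(A+s),
\]
with equality whenever $E(A+s)<\delta$. Hence the three numbers $Z_1(A)$, $\sum\eta_x$ and $\sum x\eta_x$ determine $\min\{\delta,E(A+s)\}$ for every $s$, and they form a summary.

However, $F$ is not determined by $|A|$, $\Top_rA$ and the sums of exponential polynomials $v_1,\dots,v_h$, whatever $r$ and $h$ are. To see this, assume without loss of generality that the derivatives $v_l'$ are independent. Take $r+1$ distinct entries close to $0$, together with very negative entries $D_1,\dots,D_h$, such that $\det[v_l'(D_j)]\ne0$ and $E<\delta$. Move the lowest of the first $r+1$ entries slightly, and restore the $h$ sums by moving the $D_j$. The top $r$ scores are unchanged, but $F$ has changed.

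\paragraph{Monotonicity is needed in Corollary~\ref{cor:fcc}}
Let $\bar f$ be the mean score and $\mu=\bar f-\min_jf_j$. The convex loss
\[
\ell(f,y)=k-1+\bar f-f_y+k[\mu-1]_+
\]
is a penalised form of the loss of Lee, Lin and Wahba \cite{Lee04}. It needs only a sum and a minimum. Writing $f_j-\bar f=\mu(k\pi_j-1)$ with $\pi$ a distribution, one sees that for non-uniform $q$ the minimisers have $\mu=1$ and $\pi$ supported on the modes of $q$. So the loss is FCC. It is not admissible, because it diverges when a wrong label is forbidden.

\section{Conclusion and Discussion}

Among admissible losses, exact dynamic programming with bounded messages leaves two options. One can keep a bounded list of best labels and accept inconsistency below a known dominance threshold, or one can compute a partition function. Analytic programs can combine the two and can do nothing else. The ingredients of the hybrid loss were thus forced in a precise sense.

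Our lower bounds concern the dimension of messages that are exact for arbitrary lists of scores. They are not bounds on the running time of arbitrary algorithms. They do not apply to iterative or sampling methods \cite{Now20,Moh26}, or to locally smoothed recursions \cite{Men18}, whose value depends on the graph as well as on the path scores. The consistency results are for the zero-one loss and for surrogates that treat all wrong labels alike.

\subsection{Future Work}

A summary of dimension $k-1$ always exists, and we do not know whether the $\sqrt k$ in Corollary~\ref{cor:fcc} can be raised to order $k$. The second example of \S\ref{sec:examples} shows that non-analytic programs can exploit gaps between clusters of scores. It would be interesting to know whether this is their only additional power. We also do not know whether the dichotomy extends to programs that make a bounded number of passes.

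\appendix

\section{Proof of the Anchor Lemma}\label{app:tail}

We treat the convex and analytic cases together. Recall that $F$ is \emph{strictly differentiable} at $A$ if $F(A')-F(A'')=\nabla F(A)(A'-A'')+o(\|A'-A''\|)$ as $A',A''\to A$. Call a symmetric, possibly vector-valued, function on lists of length less than $k$ \emph{tame} if the following hold.
\begin{enumerate}
\item It is locally Lipschitz on each $\RR^N$ and satisfies \eqref{eq:null}.
\item It is strictly differentiable on a symmetric set of \emph{smooth} lists, which has full measure in each $\RR^N$.
\item If $A$ is smooth, then $\nabla_AF(A,X)\to\nabla F(A)$ as $X\to-\infty$ with $(A,X)$ smooth.
\end{enumerate}
Strict differentiability makes the gradient continuous on the set of smooth lists.

A function that is analytic in the sorted scores is tame, with the tie-free lists as the smooth ones. An admissible $F$ is tame, with its points of differentiability as the smooth lists. This follows from \cite[Theorem 24.5]{Roc70}: if finite convex functions $F_j$ converge pointwise to a finite $F$ and $A_j\to A$, then $\partial F_j(A_j)$ eventually lies in any given neighbourhood of $\partial F(A)$. Take $F_j=F$ for strict differentiability, and $F_j=F(\cdot,X_j)$ for the third condition.

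In this appendix $F$ is tame and has a summary of dimension $d$, and $\varphi$ denotes a scalar component of $F$. A \emph{test} is a function $X\mapsto\varphi(X+s,B)$, and its \emph{size} is $|B|$. A \emph{probe at $X$} is the gradient at $X$ of a test for which $(X+s,B)$ is smooth.

\begin{lemma}\label{lem:rank}
No finite family of tests is jointly injective on a non-empty open subset of $\RR^{d+1}$. Consequently, the probes at any $X\in\RR^{d+1}$ span a space of dimension at most $d$.
\end{lemma}

\begin{proof}
By \eqref{eq:summary}, finitely many tests factor through one continuous map $T:\RR^{d+1}\to\RR^d$. By the Borsuk--Ulam theorem, $T$ identifies two antipodal points of every sphere. This proves the first claim. If $d+1$ probes at $X$ were independent, the corresponding tests would form a map with an invertible strict derivative at $X$. Such a map is injective near $X$.
\end{proof}

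We will use the following standard fact. Let $\gamma$ be a non-zero vector of exponential polynomials. Let $\beta$ be the least real part of its exponents, and let $p$ be the highest power of $t$ attached to an exponent with that real part. Then
\begin{equation}\label{eq:lead}
\gamma(t)=|t|^pe^{\beta t}\big(W(t)+o(1)\big)\qquad(t\to-\infty)
\end{equation}
for a non-zero vector $W$ of trigonometric polynomials. By almost periodicity, every value of $W$ is a limit point of $W(t)$ as $t\to-\infty$. So $\gamma$ tends to zero at $-\infty$ exactly when $\beta>0$.

\begin{lemma}[Anchor lemma]\label{lem:anchor}
Let $n$ and $k$ be as in Theorem~\ref{thm:main}, and put $K=n+(d+1)(d+2)$. There are integers $r\le d$ and $m$, with $m\ge K$ if $n$ is finite, functions
\[
G_i(a,X)=\varphi_i\big((a,X)+s_i,B_i\big),\qquad a\in\RR^r,\quad |B_i|\le m,\quad i=1,\dots,r,
\]
and a set $U\subseteq\RR^r$ of positive measure, with the following properties for every anchor $a\in U$.
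\begin{enumerate}
\item[\textup{(a)}] The $r\times r$ matrix $M(X)=\nabla_aG(a,X)$ is defined for almost every $X$ of each length at most $n$. As $X\to-\infty$ it tends to an invertible matrix $M_0$.
\item[\textup{(b)}] There are $t_0\in\RR$ and $g=g^a:\RR\to\RR^r$ such that, for all $t<t_0$ outside a null set,
\begin{equation}\label{eq:exchange}
\partial_t\varphi\big((a,t)+s,B\big)=\big\langle\nabla_a\varphi\big((a,t)+s,B\big),\,g(t)\big\rangle
\end{equation}
for every $\varphi$ and every smooth list $((a,t)+s,B)$ with $|B|\le m+n$. These lists are smooth for almost every $(t,s,B)$.
\item[\textup{(c)}] The components of $g^a$ lie in a translation-invariant space $V$ of exponential polynomials that tend to zero at $-\infty$. The space $V$ does not depend on $a$, and $\dim V\le d$.
\end{enumerate}
\end{lemma}

If $r=0$, the anchor is the empty list and the right side of \eqref{eq:exchange} is zero.

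\begin{proof}
\emph{Choice of anchors.} Let $r(m)$ be the largest $N\le d+1$ such that some point of $\RR^N$ has $N$ independent probes of size at most $m$. This is non-decreasing in $m$, and it is at most $d$ by Lemma~\ref{lem:rank}.

If $n$ is finite, two consecutive terms of $r(K),r(K+n),\dots,r(K+(d+1)n)$ are equal. This gives an $m$ with $K\le m\le K+dn$ and $r(m)=r(m+n)=:r$. The lists involved have length at most
\[
d+1+K+(d+1)n=(d+2)n+(d+1)(d+3)\le(2d+5)n<k,
\]
so $F$ is defined on all of them. If $n=\infty$, choose $m$ so that $r=r(m)$ is maximal.

Choose $a$ and $r$ tests $(\varphi_i,s_i,B_i)$ that witness $r(m)=r$. Independence survives small changes of $a$, $s_i$ and $B_i$ that keep the lists smooth. By Fubini's theorem we can therefore fix the $s_i$ and $B_i$ so that the following hold for almost every $a$ in a ball:
\begin{itemize}
\item the lists $(a+s_i,B_i)$ are smooth, and the matrix $M_0$ of their probes is invertible;
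\item the lists $((a,X)+s_i,B_i)$ are smooth for almost every $X$ of each length at most $n$;
\item the lists in (b) are smooth for almost every $(t,s,B)$.
\end{itemize}
Let $U$ be the set of these $a$. We regard $M(X)$ as defined when the $r$ lists in the second item are smooth. Part (a) then follows from tameness.

\emph{The exchange rate.} Fix $a\in U$. Choose $t_0$ so that $\|M(X)M_0^{-1}-I\|\le\frac12$ whenever $M(X)$ is defined, $|X|\le d+1$ and $\max X<t_0$. For almost every $t<t_0$ define
\[
g(t)=M(t)^{-1}\partial_tG(a,t).
\]
This function is measurable and locally bounded. The rows of the matrix $[\,M(t)\mid M(t)g(t)\,]$ are $r$ independent probes at $(a,t)\in\RR^{r+1}$. They span the hyperplane $\{(u,\langle u,g(t)\rangle):u\in\RR^r\}$. By the choice of $r$, every probe at $(a,t)$ of size at most $m+n$ lies in this hyperplane. This is \eqref{eq:exchange}.

Apply \eqref{eq:exchange} to $G_i$, with $t$ one entry $x$ of $X$ and the other entries placed in $B$. For almost every $X$ with $|X|\le n$ and $\max X<t_0$, we get
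\begin{equation}\label{eq:many}
\partial_xG(a,X)=M(X)\,g(x)\qquad\text{for each entry $x$ of $X$}.
\end{equation}

\emph{Exponential polynomials.} Take any $d+1$ functions $u_j(t)=g^{a_j}_{i_j}(t+\sigma_j)$, where $a_j\in U$ and $\sigma_j\in\RR$. Let $J$ be a left half-line on which they are all defined. For almost every $X\in J^{d+1}$, equation \eqref{eq:many} for the anchor $a_j$ shows that the vector $(u_j(x))_{x\in X}$ is a row of
\[
M(X+\sigma_j)^{-1}\,\nabla_XG(a_j,X+\sigma_j).
\]
Each row of the second factor is a probe at $X$, with the anchor now counted as part of $B$. By Lemma~\ref{lem:rank}, $\det[u_j(x)]_{j,x}=0$ for almost every $X$. It follows that the $u_j$ are linearly dependent as functions defined almost everywhere on $J$. Indeed, expand the determinant along its last column. Either some cofactor is non-zero on a set of positive measure, which gives a dependence, or we induct on a smaller determinant.

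In particular, for a fixed anchor, the functions $g_i(\cdot+\sigma)$ with $\sigma\le0$ span a finite-dimensional subspace of $L^1_{\mathrm{loc}}(-\infty,t_0)$. The translations by $\sigma\le0$ act on it as a continuous semigroup, hence as $e^{\sigma\Lambda}$ for a matrix $\Lambda$. A vector $b$ of basis functions thus satisfies $b(t+\sigma)=e^{\sigma\Lambda}b(t)$ for each $\sigma\le0$ and almost every $t$. So $e^{-t\Lambda}b(t)$ is translation invariant, and therefore almost everywhere constant.

We conclude that $g$ agrees almost everywhere with a vector of exponential polynomials, and we replace it by that vector. Let $V$ be the span of all translates of the components of all the $g^a$. Exponential polynomials that are dependent on a half-line are dependent on $\RR$, so $\dim V\le d$.

\emph{Decay.} On the finite-dimensional space $V^r$, both $\|b\|=\max_{0\le u\le1}|b(u)|$ and $\max_{0\le u\le1}|\int_0^uM_0b|$ are norms, so they are equivalent. Since $\partial_tG(a,t)=M(t)g(t)$ and $M(t)\to M_0$, there is a $c>0$ with
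\[
\max_{0\le u\le1}|G(a,t+u)-G(a,t)|\ \ge\ (c-o(1))\,\|g(t+\cdot)\|\qquad(t\to-\infty).
\]
The left side tends to zero by \eqref{eq:null}. Hence $g(t)\to0$, which completes (c).
\end{proof}

\section{Proof for the Dichotomy}\label{app:main}

Here $F$ is admissible and has a summary of dimension $d$. Call an entry $x$ of a list $(x,B)$ \emph{active} if $F(x,B)>F(B)$. This is an open condition on the list. A convex non-decreasing function of one variable is strictly increasing wherever it exceeds its infimum. So near such a list, $F$ is strictly increasing in the active entry.

\begin{lemma}\label{lem:active}
If $x$ exceeds every entry of $Q$ and $F(B,x,Q)>F(B)$, then $x$ is active in $(B,x,Q)$.
\end{lemma}

\begin{proof}
Otherwise $F(B,\cdot,Q)$ is constant on $(-\infty,x]$. Choose $x'$ with $\max Q<x'<x$, and take a subgradient $(\lambda_0,\lambda_1,\dots)$ of $F(B,\cdot)$ at $(x',Q)$. Then $\lambda_0=0$, and every $\lambda_j\ge0$ by monotonicity. Swapping $x'$ with $Q_j$ leaves $F$ unchanged, so the subgradient inequality gives $\lambda_j(x'-Q_j)\le0$. Hence the subgradient is zero, and $(x',Q)$ minimises $F(B,\cdot)$. By \eqref{eq:null} the minimum is $F(B)$. Thus $F(B,x,Q)=F(B,x',Q)=F(B)$, a contradiction.
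\end{proof}

For the next lemma let $n$ be finite, and put $N=d+1$ and $K=n+N(N+1)<k$. Say that a list $R$ \emph{hides} a number $t$ if
\[
F\big((R,t)+s,B\big)=F(R+s,B)\qquad\text{for all $s$ and all $B$ with $|R|+1+|B|\le K$}.
\]
In that case $R$ also hides every $t'<t$, by monotonicity, and $R+u$ hides $t+u$ for every $u$.

\begin{lemma}\label{lem:hide}
If some list of length at most $N$ hides some number, then $F(A)=F(\Top_dA)$ whenever $|A|\le n$.
\end{lemma}

\begin{proof}
For $j=1,\dots,N+1$ define
\[
w_j=\inf\{w>0:\ \text{some list of at most $jN$ non-positive numbers hides $-w$}\}.
\]
The hypothesis, after a shift, gives $\infty>w_1\ge w_2\ge\dots\ge w_{N+1}\ge0$.

\emph{Step 1: $w_{N+1}=0$.} Suppose not, and choose $\epsilon>0$ with $(3N+1)\epsilon<w_{N+1}$. For $i=1,\dots,N$ put
\[
x_i=-w_{i+1}+(3i+1)\epsilon,
\]
so that $x_1<\dots<x_N<0$. Let $X=(x_1,\dots,x_N)$. Choose a list $R_i$ of at most $iN$ non-positive numbers that hides $-w_i-\epsilon$, and put $Q_i=R_i+3i\epsilon$.

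The list $Q_i$ hides $-w_i+(3i-1)\epsilon$. For $i\ge2$ this number equals $x_{i-1}+\epsilon$. So $Q_i$ hides all numbers sufficiently close to $x_1,\dots,x_{i-1}$.

On the other hand, the list $(Q_i,(x_j)_{j\ne i})$ does not hide $x_i$. If it did, subtracting $3i\epsilon$ would give a list of at most $(i+1)N$ non-positive numbers that hides $-(w_{i+1}-\epsilon)$, contrary to the definition of $w_{i+1}$. So there are $\sigma_i$ and $C_i$ such that the list $((X,Q_i)+\sigma_i,C_i)$ has length at most $K$ and its entry $x_i+\sigma_i$ is active.

Consider the tests $\Phi_i(X')=F((X',Q_i)+\sigma_i,C_i)$ on a small box around $X$. The test $\Phi_i$ does not depend on $x'_1,\dots,x'_{i-1}$, and it is strictly increasing in $x'_i$. Two distinct points of the box are separated by $\Phi_i$, where $i$ is the largest index at which they differ. This contradicts Lemma~\ref{lem:rank}.

\emph{Step 2: only $d$ scores matter.} Suppose $F(A)>F(\Top_dA)$ for some list with $|A|\le n$. By continuity we may assume that $A$ has no ties. Write $A=(X,Y)$, where now $X=(x_1,\dots,x_N)$ consists of the $N$ largest entries in decreasing order.

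By Step 1 there is a list $R$ of at most $N(N+1)$ non-positive numbers that hides $-w$, for some $w<\frac12\min_{i<N}(x_i-x_{i+1})$. For $i<N$ put $Q_i=R+\frac12(x_i+x_{i+1})$. Its entries are less than $x_i$, and it hides a number greater than $x_{i+1}$. Let $Q_N$ be empty.

Consider the tests $\Phi_i(X')=F(X',Y,Q_i)$ on a small box around $X$. The lists involved have length at most $K$, so $\Phi_i$ does not depend on $x'_{i+1},\dots,x'_N$. Also, throughout the box,
\[
\Phi_i(X')\ \ge\ F(X',Y)\ >\ F(x'_1,\dots,x'_d)\ \ge\ F(x'_1,\dots,x'_{i-1}).
\]
Lemma~\ref{lem:active}, with $B=(x'_1,\dots,x'_{i-1})$, shows that $x'_i$ is active. So $\Phi_i$ is strictly increasing in $x'_i$. Two distinct points of the box are separated by $\Phi_i$, where $i$ is the smallest index at which they differ. This again contradicts Lemma~\ref{lem:rank}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
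Apply Lemma~\ref{lem:anchor} and fix an anchor $a$.

\emph{Case $g=0$.} By \eqref{eq:exchange}, $\partial_tF((a,t)+s,B)=0$ for almost every $(t,s,B)$ with $t<t_0$ and $|B|\le m+n$. Since $F$ is locally Lipschitz, this expression is constant in $t<t_0$ for all such $s$ and $B$. By \eqref{eq:null} its value is $F(a+s,B)$. As $m\ge K$, the anchor hides $t_0-1$, and Lemma~\ref{lem:hide} gives (SVM). If $n=\infty$ there is no restriction on $|B|$, and we apply that lemma to each finite length.

\emph{Case $g\ne0$.} Put $\gamma=M_0g$. This is non-zero and tends to zero at $-\infty$, so \eqref{eq:lead} holds with $\beta>0$. Choose $j$ with $W_j\ne0$, and put $C=(a+s_j,B_j)$. By \eqref{eq:many}, for almost every $X$ below $t_0$ of a given length at most $n$,
\[
|\partial_xG_j(a,X)-\gamma_j(x)|\le\|M(X)M_0^{-1}-I\|\;|\gamma(x)|.
\]
The matrix norm tends to zero as $X\to-\infty$. Integrate one coordinate at a time between two lists $X'\le X$. This is valid for almost all endpoints, and the resulting bound extends to all endpoints by continuity. Letting $X'\to-\infty$ gives
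\[
G_j(a,X)-F(C)=\sum_{x\in X}\int_{-\infty}^x\gamma_j+o(1)\sum_{x\in X}\int_{-\infty}^x|\gamma|\qquad(X\to-\infty).
\]
By \eqref{eq:lead}, the last integral is $O(|x|^pe^{\beta x})$, and
\[
\int_{-\infty}^x\gamma_j=|x|^pe^{\beta x}\big(P_0(x)+o(1)\big).
\]
Here $P_0$ is obtained from $W_j$ by dividing the coefficient of each $e^{i\omega t}$ by $\beta+i\omega$, so it is a non-zero trigonometric polynomial. Substituting $X=A+s-s_j$ gives \eqref{eq:tail} with $P(t)=e^{-\beta s_j}P_0(t-s_j)$.

For $A=(0)$ the left side of \eqref{eq:tail} is non-negative, so $\liminf_{s\to-\infty}P(s)\ge0$. By almost periodicity $P\ge0$. The mean of $P^2$ is positive and $P^2\le(\sup P)P$, so $\bar P>0$. This proves (CRF).

Finally, let $k=\infty$. Under (SVM), the left side of \eqref{eq:tail} is the same for a list of $d$ zeros as for a list of $d+1$ zeros. These lists have different partition functions, so \eqref{eq:recover} shows that (CRF) cannot also hold.
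\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Only the case (CRF) needs an argument. By \eqref{eq:recover}, the function $Z_\beta$ on $\RR^2$ and any test on $\RR^2$ factor through a common continuous scalar map. As in Lemma~\ref{lem:rank}, every probe at $(x_1,x_2)$ is then a multiple of $(e^{\beta x_1},e^{\beta x_2})$. In the coordinates $u_j=e^{\beta x_j}$, all partial derivatives of $F$ therefore agree almost everywhere on $(0,\infty)^N$. So $F$ is a continuous function of $\sum_ju_j$ on lists of length $N$. By \eqref{eq:null}, this function does not depend on $N$.
\end{proof}

\section{Proof for the Classification}\label{app:hybrid}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Apply Lemma~\ref{lem:anchor} with $n=k=\infty$. Let $v_1,\dots,v_h$ be a basis of $V$, so $h\le d$, and put
\[
Z_V(A)=\Big(\sum_{x\in A}v_l(x)\Big)_{l=1}^h.
\]
The space $V$ is finite-dimensional and translation invariant, so it is closed under differentiation. It contains no non-zero constant, so $v_1',\dots,v_h'$ is also a basis. Translation invariance also shows that $Z_V(A)$ determines $Z_V(A+s)$.

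Let $A$ and $A'$ be non-empty lists of equal length with $Z_V(A)=Z_V(A')$. We claim that
\begin{equation}\label{eq:claim}
F(C,A)=F(C,A')
\end{equation}
for every list $C$ of length $r+h$ whose entries are at least $\max(A,A')$.

Fix an anchor $a\in U$, and decrease $t_0$ so that it lies below $a$. By \eqref{eq:exchange} and continuity, for every tie-free $X$ below $t_0$,
\[
\partial_x\varphi(a,X)=\langle\nabla_a\varphi(a,X),g(x)\rangle\qquad\text{for each entry $x$ of $X$}.
\]
So $\nabla_X\varphi(a,X)$ is a linear combination of the gradients of the components of $Z_V(X)$.

Choose a tie-free $D\in\RR^h$ below $t_0$ with $\det[v_l'(D_j)]\ne0$. Almost every $D$ below $t_0$ will do. Then $Z_V$ is a diffeomorphism near $D$. Also $Z_V(Y)\to0$ as $Y\to-\infty$ with $|Y|=|A|$. So there is a $t_1$, well below $D$ and $t_0$, such that whenever $A+s$, $A'+s$ and $Y$ lie below $t_1$, the equation
\[
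Z_V(D(Y))+Z_V(Y)=Z_V(D)+Z_V(A+s)
\]
has a unique solution $D(Y)$ near $D$, which depends smoothly on $Y$.

By the previous paragraph, the locally Lipschitz map $Y\mapsto F(a,D(Y),Y)$ has zero derivative at every tie-free $Y$. It is therefore constant on $(-\infty,t_1)^{|A|}$. Since $D(A+s)=D(A'+s)=D$, we obtain
\[
F(a,D,A+s)=F(a,D,A'+s)\qquad\text{for all sufficiently negative $s$}.
\]

Now consider $(C,s)\mapsto F(C,A+s)-F(C,A'+s)$ on the convex open set
\[
\{(C,s):\ C_1>\dots>C_{r+h}>\max(A,A')+s\}.
\]
The order of the entries is fixed on this set, so the function is analytic. We have shown that it vanishes for every $a\in U$, almost every sufficiently low $D$ and a half-line of $s$, where $C$ is $(a,D)$ sorted. By Fubini's theorem its zero set has positive measure, so it vanishes identically. Taking $s=0$ and passing to the closure proves \eqref{eq:claim}.

Suppose two lists have the same length, the same top $r+h\le2d$ entries and the same $Z_V$. Removing those entries leaves either two empty lists or two lists to which \eqref{eq:claim} applies. So $F$ takes the same value on both.

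For the converse, the translates of finitely many exponential polynomials span a finite-dimensional space $V$. For any fixed $r$, the pair $(\Top_rA,Z_V(A))$, together with $s$ and $B$, determines the corresponding pair for $(A+s,B)$. It is continuous in $A$, so it is a summary.
\end{proof}

\section{Proof for Consistency}\label{app:fcc}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Write $u_S$ for the uniform distribution on a set $S$ of labels, and $0^j$ for a list of $j$ zeros.

(a) Let $|S|=d+1$, and index its labels by the integers modulo $d+1$. By monotonicity, for $y\in S$,
\[
\ell(f,y)\ge F(f_{y+1}-f_y,\dots,f_{y+d}-f_y).
\]
The arguments on the right average to $0^d$ over $y\in S$. Jensen's inequality gives $L_{u_S}(f)\ge F(0^d)$. These $u_S$ are the vertices of the polytope of distributions with $\max_yq_y\le\frac1{d+1}$. Hence $L_q\ge F(0^d)$ for every such $q$.

Now suppose also that $q$ is supported on $j\le n$ labels, so $j\ge d+1$. Let $f$ equal $0$ on the support and on one further label, and $-t$ elsewhere, where $t>0$. This vector is not aligned with $q$. As $t\to\infty$, its risk tends to $F(0^j)$, which equals $F(0^d)$ by (SVM). So the loss is not FCC at $q$.

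(b) The loss $\ell_d$ depends only on the $d$ largest differences $f_j-f_y$ with $j\ne y$, so $\Top_d$ is a summary. Rewrite it as
\[
\ell_d(f,y)=1-f_y+\max_{S\ni y,\ |S|\le d+1}\ \frac{\sum_{j\in S}f_j-1}{|S|}.
\]
Let $f$ minimise $L_q$, and call $S$ \emph{optimal} if it attains this maximum for some $y$. The condition $0\in\partial L_q(f)$ implies that $q$ is a convex combination of distributions $u_S$ with $S$ optimal. An optimal set of size at most $d$ contains every maximiser of $f$, because adding a missing maximiser would strictly increase the fraction.

Let $j$ be a maximiser of $f$, and suppose that a set $S$, optimal for $y$, omits $j$. Then $|S|=d+1$. Every label in $S\setminus\{y\}$ is a maximiser, since otherwise we could profitably exchange it for $j$. So $f$ has at least $d+1$ maximisers, and every optimal set has size $d+1$. This forces $\max_yq_y\le\frac1{d+1}$, contrary to the hypothesis.

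Hence $j$ belongs to every optimal set, and so $j$ maximises $q$. Thus every minimiser of $L_q$ is aligned with $q$.
\end{proof}

\end{document}
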